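# A Sharp Threshold for Joint Sparse Recovery using a Subspace Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple measurement vector (MMV) problem, a matrix $X$ with $k$ nonzero rows and rank $r$ is to be recovered from $Y=AX$. Ye, Kim and Bresler showed that if any $2k-r+1$ columns of $A$ are independent, then the support of $X$ minimizes a matrix rank. They replaced this rank by a Schatten-$p$ proxy to obtain subspace-penalized sparse learning (SPL), which they justified in the limit $p\to0$. We prove a recovery theorem for each fixed $0<p\le1$ that contains their rank theorem. Under their hypothesis alone, $X$ is the unique global minimizer of SPL for all $p$ below an explicit value that does not depend on the entries of $X$. If $\delta_{2k-r+1}\le4/5$, every $p\in(0,1]$ works. Our threshold is optimal for all parameters in terms of a constant attached to the support. For small $p$, it also determines the critical restricted condition number to within $1/(2(k-r+1))$. We further prove stability under noise and measurement bounds for Gaussian matrices.

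**Index Terms:** Joint sparse recovery, subspace method, rank awareness, Schatten-$p$ quasi-norm, restricted isometry property.

## I. Introduction

The MMV problem asks for a matrix $X\in\mathbb R^{n\times N}$ with few nonzero rows, given a sensing matrix $A\in\mathbb R^{m\times n}$ and the snapshots $Y=AX$. Let $k$ be the number of nonzero rows and let $r=\operatorname{rank}Y$. By the work of Feng and Bresler [2] and Chen and Huo [3], $X$ is the unique sparsest solution when

$$\text{any } 2k-r+1 \text{ columns of } A \text{ are linearly independent.}\tag{1}$$

Davies and Eldar [4] showed that this algebraic bound is necessary if all such $X$ are to be identified.

For $r=k$, MUSIC attains (1). For $r<k$, compressive MUSIC [5], subspace-augmented MUSIC [6] and signal space matching pursuit [7] exploit the rank, but the guarantees for their greedy steps do not follow from (1).

Less is known for penalized methods. The mixed $\ell_{2,p}$ penalty finds the sparsest solution when $p$ is below a value that depends on the data [8]. However, for each fixed $p$ it gains nothing from the rank in the worst case [4, Theorem 4 and the following remark]. Petrosyan, Pieper and Tran [9] analyzed a rank-aware regularizer. Their exact recovery theorem treats $r=k$, and they leave the error under noise open.

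Ye, Kim and Bresler [1] modified the penalty of multiple sparse Bayesian learning. They proved that under (1) the true support minimizes the rank of $Q^*A_I$, where $Q$ spans the noise subspace. Their SPL method minimizes a Schatten-$p$ proxy for this rank. They connect the two by letting $p\to0$ in the penalty, which gives no recovery guarantee at any positive $p$.

The main contribution of this paper is a sharp guarantee at every $p\in(0,1]$. Let $\kappa_j$ be the restricted condition number of order $j$. We show that SPL recovers every $X$ of sparsity $k$ and rank $r$ if, for some integer $t\ge1$,

$$\kappa_{k+t}<1+\Theta_t,\qquad \Theta_t=\min_{\rho\in\mathbb N,\ \rho\ge t}\ \sqrt{\frac{t}{\rho-t+1}}\left(\frac{\rho}{k-r}\right)^{1/p}.\tag{2}$$

For $t=k-r+1$, the right side tends to infinity as $p\to0$, and the theorem of [1] follows. Thus SPL attains the algebraic bound at a positive $p$, uniformly in $X$ and at every rank. We know of no earlier result of this kind for a penalized method with $1<r<k$. For a single vector and the $\ell_p$ penalty, the analogous results are due to Davies and Gribonval [10] and Sun [11].

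We also show that $\Theta_t$ cannot be increased, and we treat noise, Gaussian matrices and recovery when (1) fails. All results concern global minimizers. We do not claim that the alternating algorithm of [1] always finds them.

### A. Notation

Matrices are real and $^*$ is the transpose. Rows and columns are written $\mathbf x^i$ and $\mathbf a_j$, and $X^I$, $A_I$ are row and column submatrices. The range of $D$ is $R(D)$, and $P_D$, $P_D^\perp$ project onto it and onto its orthogonal complement. We write $\|D\|$ for the operator norm, $\|D\|_p^p=\sum_i\sigma_i(D)^p$, and $\|Z\|_{2,1}=\sum_i\|\mathbf z^i\|$.

Throughout, $S=\operatorname{supp}X$, $k=|S|<n$, $r=\operatorname{rank}(AX)\ge1$, and

$$d=k-r,\qquad 0<p\le1,\qquad s=\frac{2p}{2+p}\le\frac23 .$$

We set $\Theta_t=\infty$ when $d=0$. The rows of $Z$ outside $S$ form the matrix $\bar Z=Z^{S^c}$.

Let $\alpha_j$ and $\beta_j$ be the minimum and maximum of $\|A\mathbf x\|$ over $j$-sparse unit vectors, and let $\kappa_j=\beta_j/\alpha_j$. The restricted isometry (RIP) condition $\delta_j^L<1$ of [1] means $\alpha_j>0$. The usual RIP constant satisfies $\kappa_j^2\le(1+\delta_j)/(1-\delta_j)$ when $\delta_j<1$.

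We use three classical inequalities:

- Rotfel'd's inequality: $\|D_1+D_2\|_p^p\le\|D_1\|_p^p+\|D_2\|_p^p$ [12].
- Weyl's inequality: $\sum_i|\lambda_i(D)|^p\le\|D\|_p^p$ for the eigenvalues of a square matrix [12].
- Newton's inequality: $e_j^2\ge e_{j-1}e_{j+1}$ for the elementary symmetric polynomials $e_j$ of nonnegative numbers, with $e_0=1$.

## II. SPL: A Review

### A. The Rank Criterion and Its Proxy

Let the columns of $Q$ be an orthonormal basis of $R(AX)^\perp$, and put $B=Q^*A$.

**Theorem 2.1** ([1, Theorem 3.1]). *If $\alpha_{2k-r+1}>0$, then $\min_{|I|\ge k}\operatorname{rank}B_I=k-r$, and $I=S$ is the only minimizer.*

With $\Gamma=\operatorname{diag}(\gamma)$, the noiseless SPL problem is

$$\min_Z\ g_{SPL}(Z)\quad\text{subject to } AZ=Y,\qquad g_{SPL}(Z)=\inf_{\gamma>0}\ \|\Gamma^{-1/2}Z\|_F^2+N\|B\Gamma^{1/2}\|_p^p .\tag{3}$$

Allowing $\gamma_i=0$ on zero rows, as in [1], gives the same infimum. We say that *SPL recovers $X$* if $X$ is the unique global minimizer of (3).

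### B. Properties of the Non-separable Penalty

For matrices $D$ and $Z$ of compatible sizes, define

$$\Phi_D(Z)=\inf_{\gamma>0}\big(\|\Gamma^{-1/2}Z\|_F\,\|D\Gamma^{1/2}\|_p\big)^s=\inf_{\gamma>0}\ \frac s2\|\Gamma^{-1/2}Z\|_F^2+\frac sp\|D\Gamma^{1/2}\|_p^p .\tag{4}$$

The two forms agree by the weighted arithmetic-geometric mean inequality, after optimizing the scale of $\gamma$, because $s/2+s/p=1$. For the same reason $g_{SPL}$ is a positive constant multiple of $\Phi_B$.

The function $\Phi_D(Z)$ depends only on $D^*D$ and the row norms of $Z$. It is nondecreasing and homogeneous of degree $s$ in these norms. Zero rows of $Z$ may be deleted together with the matching columns of $D$. For $Z\ne0$,

$$\Phi_D(Z)^{1/s}=\inf\{\|D\Gamma^{1/2}\|_p:\ \|\Gamma^{-1/2}Z\|_F=1\},\tag{5}$$

and every $\gamma$ admissible in (5) satisfies $\gamma_i\ge\|\mathbf z^i\|^2$.

**Lemma 2.2.** *$\Phi_D(Z)$ is subadditive in $Z$ and in $D$. Moreover,*

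$$\sum_j\|\mathbf d_j\|\|\mathbf z^j\|\le\Phi_D(Z)^{1/s}\le(\operatorname{rank}D)^{1/p}\min\Big\{\sum_j\|\mathbf d_j\|\|\mathbf z^j\|,\ \|D\|\|Z\|_F\Big\}.\tag{6}$$

*Proof.* Use the second form in (4). Given weights $\gamma,\gamma'$ for $Z_1,Z_2$, take $\gamma+\gamma'$ for $Z_1+Z_2$. Cauchy–Schwarz gives

$$\frac{\|\mathbf z_1^i+\mathbf z_2^i\|^2}{\gamma_i+\gamma_i'}\le\frac{\|\mathbf z_1^i\|^2}{\gamma_i}+\frac{\|\mathbf z_2^i\|^2}{\gamma_i'} .$$

Also, $D(\Gamma+\Gamma')^{1/2}$ has the same nonzero singular values as $[D\Gamma^{1/2},D\Gamma'^{1/2}]$. Rotfel'd's inequality now gives subadditivity in $Z$.

Given weights $\gamma,\gamma'$ for $D_1,D_2$, take their entrywise minimum for $D_1+D_2$. Its reciprocal is at most $1/\gamma_i+1/\gamma_i'$, and decreasing the weights cannot increase any singular value. Rotfel'd's inequality gives subadditivity in $D$.

Finally, $\inf_\gamma\|\Gamma^{-1/2}Z\|_F\|D\Gamma^{1/2}\|_F=\sum_j\|\mathbf d_j\|\|\mathbf z^j\|$. Combine this with $\|W\|_F\le\|W\|_p\le(\operatorname{rank}W)^{1/p}\|W\|$, and take $\Gamma=I$ for the last bound in (6). ∎

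## III. A Sharp Criterion for the Schatten-p Penalty

### A. Key Observations

Assume that $A_S$ has full column rank, so that $\operatorname{rank}B_S=d$. Decompose the other columns as

$$A_{S^c}=A_SM+C,\qquad M=A_S^\dagger A_{S^c},\qquad C=P_{A_S}^\perp A_{S^c}.$$

For any $H$ this gives an orthogonal decomposition

$$AH=A_S(H^S+M\bar H)+C\bar H.\tag{7}$$

Our first observation is that the usual null space argument applies to the SPL penalty although it is not separable. The cost of the true support is then governed by $d$ instead of $k$.

**Lemma 3.1.** *For every $Z$, with $H=Z-X$,*

$$\Phi_B(Z)\ge\Phi_{B_S}(Z^S)+\Phi_C(\bar Z),\tag{8}$$

$$\Phi_B(Z)-\Phi_B(X)\ge\Phi_C(\bar H)-\big(d^{1/p}\|A_S\|\|H^S\|_F\big)^s.\tag{9}$$

*Proof.* Since $R(AX)\subset R(A_S)$, we have the orthogonal sum $R(Q)=(R(Q)\cap R(A_S))\oplus R(A_S)^\perp$. In a matching basis,

$$B\Gamma^{1/2}=\begin{bmatrix}F&*\\0&G\end{bmatrix},$$

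where $F$ and $G$ have the nonzero singular values of $B_S\Gamma_S^{1/2}$ and $C\Gamma_{S^c}^{1/2}$.

Take compact singular value decompositions $F=U_1\Sigma_1V_1^*$ and $G=U_2\Sigma_2V_2^*$. Multiplying on the left by $\operatorname{diag}(U_1,U_2)^*$ and on the right by $\operatorname{diag}(V_1,V_2)$ does not increase singular values. The result is a square triangular matrix with diagonal $\Sigma_1,\Sigma_2$. By Weyl's inequality,

$$\|B\Gamma^{1/2}\|_p^p\ge\|F\|_p^p+\|G\|_p^p,$$

and the second form in (4) gives (8).

For (9), use $\Phi_B(X)=\Phi_{B_S}(X^S)\le\Phi_{B_S}(Z^S)+\Phi_{B_S}(H^S)$ and (6). ∎

Our second observation extends an inequality from sparse vectors to all vectors, with a Schatten-$p$ remainder. Oliveira [13] proved a transfer principle of this type with a weighted $\ell_1$ remainder. The idea of summing principal minors comes from Blekherman, Dey, Shu and Sun [14]. The use of symmetric polynomials as coordinates appears, for entropy, in Jozsa and Mitchison [15]. Put

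$$K_t=\min_{\rho\in\mathbb N,\ \rho\ge t}\rho^{1/p}\sqrt{\frac t{\rho-t+1}},\qquad\text{so that}\qquad\Theta_t=K_t/d^{1/p}.$$

**Lemma 3.2.** *If $\lambda\ge0$ and $e_{t-1}(\lambda)>0$, then*

$$\frac{e_t(\lambda)}{e_{t-1}(\lambda)}\le K_t^{-2}\Big(\sum_i\lambda_i^{p/2}\Big)^{2/p}.$$

*Proof.* We may assume $e_t(\lambda)>0$. By homogeneity it suffices to show that $\sum_i\lambda_i^{p/2}\ge K_t^p$ on

$$\Omega=\{\lambda\ge0:\ e_t(\lambda)\ge e_{t-1}(\lambda)>0\}.$$

By Newton's inequality the ratios $e_j/e_{j-1}$, $j\le t$, are nonincreasing. Hence $e_{t-1}\ge1$ on $\Omega$. So $\Omega$ is closed and the sum attains its minimum there.

Suppose a minimizer has entries $\lambda_1>\lambda_2>0$. Fix the other entries, and use the local coordinates $x_1=\lambda_1+\lambda_2$ and $x_2=\lambda_1\lambda_2$. The function $e_t-e_{t-1}$ is affine in $(x_1,x_2)$. Therefore $\Omega$ contains a short segment in these coordinates, centered at the minimizer. On the other hand, for a constant $c_p>0$,

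$$\lambda_1^{p/2}+\lambda_2^{p/2}=c_p\int_0^\infty\log(1+x_1y+x_2y^2)\,y^{-1-p/2}\,dy,$$

as one sees by factoring the quadratic and rescaling $y$ in each term. This integral is strictly concave along every segment, which contradicts minimality.

Thus a minimizer has $\rho\ge t$ nonzero entries, all equal to some $v$. The constraint reads $v(\rho-t+1)/t\ge1$, and so $\rho v^{p/2}\ge K_t^p$. ∎

**Lemma 3.3.** *If $|\mathbf u^*\mathbf z|\le\|D\mathbf z\|$ for all $t$-sparse $\mathbf z$, then for all $\mathbf h$,*

$$(\mathbf u^*\mathbf h)^2\le\|D\mathbf h\|^2+K_t^{-2}\|D\|_p^2\|\mathbf h\|^2.$$

*Proof.* The claim is trivial if $D$ has at most $t$ columns. Otherwise, replacing $D$ by $(D^*D+\epsilon I)^{1/2}$ and letting $\epsilon\to0$, we may assume that the eigenvalues $\lambda_i$ of $D^*D$ are positive. Let $u_i,h_i$ be coordinates in an orthonormal eigenbasis, and let $\lambda^{(i)}$ be $\lambda$ with its $i$-th entry removed.

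By hypothesis, all $t\times t$ principal minors of $D^*D-\mathbf u\mathbf u^*$ in the standard basis are nonnegative. Up to sign, their sum is a coefficient of the characteristic polynomial, so it can be computed in the eigenbasis. This gives

$$e_t(\lambda)-\sum_iu_i^2\,e_{t-1}(\lambda^{(i)})\ge0 .$$

By Cauchy–Schwarz and the identity $e_t(\lambda)=\lambda_ie_{t-1}(\lambda^{(i)})+e_t(\lambda^{(i)})$,

$$(\mathbf u^*\mathbf h)^2\le\sum_ih_i^2\frac{e_t(\lambda)}{e_{t-1}(\lambda^{(i)})}=\sum_ih_i^2\left(\lambda_i+\frac{e_t(\lambda^{(i)})}{e_{t-1}(\lambda^{(i)})}\right).$$

Lemma 3.2 bounds the last fraction by $K_t^{-2}\|D\|_p^2$. ∎

### B. Subspace Criterion

When $\alpha_{k+t}>0$, define

$$\mu_t=\|A_S\|\max_{0<\|\mathbf z\|_0\le t}\frac{\|M\mathbf z\|}{\|C\mathbf z\|}.$$

This constant depends only on $A$ and $S$. If $A_S$ has orthonormal columns, it is the cotangent of the smallest angle between $R(A_S)$ and the span of $t$ other columns.

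**Theorem 3.4.** *Let $t\ge1$ and $\alpha_{k+t}>0$. Then $\mu_t\le\kappa_{k+t}-1$, and every $Z$ with $AZ=AX$ satisfies*

$$\Phi_B(Z)-\Phi_B(X)\ge\big(1-(\mu_t/\Theta_t)^s\big)\,\Phi_C(\bar Z).\tag{10}$$

*SPL recovers $X$ whenever $\mu_t<\Theta_t$, and in particular whenever (2) holds.*

*Proof.* We first bound $\mu_t$. Let $\mathbf z$ be a $t$-sparse unit vector, and write $M\mathbf z=\xi\mathbf v$ with $\xi\ge0$ and $\|\mathbf v\|=1$. Put $a=\|A_S\mathbf v\|$ and $c=\|C\mathbf z\|$. The singular values $\sigma_1\ge\sigma_2$ of $[A_S\mathbf v,\ A_{S^c}\mathbf z]$ lie in $[\alpha_{k+t},\beta_{k+t}]$. They are also the singular values of

$$\begin{bmatrix}a&\xi a\\0&c\end{bmatrix}.$$

Hence $\sigma_1\sigma_2=ac$ and $(\sigma_1-\sigma_2)^2=(a-c)^2+\xi^2a^2$. It follows that

$$\frac\xi c\le\frac{\sigma_1-\sigma_2}{\sigma_1\sigma_2}\le\frac1{\alpha_{k+t}}-\frac1{\beta_{k+t}}.$$

Multiplying by $\|A_S\|\le\beta_{k+t}$ gives $\mu_t\le\kappa_{k+t}-1$.

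Next fix weights $\gamma>0$ on $S^c$. For any unit vector $\mathbf v$, the pair $\mathbf u=\|A_S\|\Gamma^{1/2}M^*\mathbf v$, $D=\mu_tC\Gamma^{1/2}$ satisfies the hypothesis of Lemma 3.3. Let $\mathbf h$ be a column of an arbitrary matrix $\bar H$. Apply the lemma to $\Gamma^{-1/2}\mathbf h$, with $\mathbf v$ parallel to $M\mathbf h$. Summing over the columns and taking the infimum over $\gamma$, we obtain

$$\|A_S\|^2\|M\bar H\|_F^2\le\mu_t^2\big(\|C\bar H\|_F^2+K_t^{-2}\Phi_C(\bar H)^{2/s}\big).\tag{11}$$

Now let $H=Z-X$ with $AH=0$. By (7), $C\bar H=0$ and $H^S=-M\bar H$. Substituting (11) into (9) gives (10).

The columns of $C$ are nonzero because $\alpha_{k+1}>0$. So by (6), $\Phi_C(\bar Z)>0$ unless $\bar Z=0$, in which case $Z=X$. ∎

**Corollary 3.5.** *Assume only $\alpha_{2k-r+1}>0$, and put $\kappa=\kappa_{2k-r+1}$. Then SPL recovers every $X$ of sparsity $k$ and rank $r$ provided that*

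$$p\,(k-r+1)\log\kappa\le1 .$$

*If $r=k$ or $\kappa\le3$, it does so for every $p\in(0,1]$. The condition $\kappa\le3$ holds when $\delta_{2k-r+1}\le4/5$.*

*Proof.* Take $t=d+1$. If $d=0$, then $\Theta_t=\infty$. Otherwise, $K_t\ge\min_{\rho\ge t}\rho^{1/p-1/2}\sqrt t=t^{1/p}$. The condition on $p$ then gives

$$\Theta_t\ge(1+1/d)^{1/p}\ge\exp\big(1/(pt)\big)\ge\kappa .$$

For the second claim, use $(\rho/d)^{1/p}\ge\rho/d$ and $\rho\ge2\sqrt{d(\rho-d)}$. They give $\Theta_t\ge2\sqrt{t/d}>2$. ∎

Theorem 2.1 is a consequence. For $|I|=k$ we have

$$\operatorname{rank}B_I=k-\dim\big(R(A_I)\cap R(Y)\big)\ge k-r,$$

with equality exactly when some solution $Z$ is supported in $I$. For small $p$, Corollary 3.5 says that both $X$ and $Z$ are the unique minimizer of (3). Hence $Z=X$ and $I=S$. Any larger set contains a $k$-element set other than $S$, so its rank exceeds $k-r$.

### C. Optimality of the Threshold

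If $p\le2/t$, then $\rho^{2/p}/(\rho-t+1)$ is nondecreasing for $\rho\ge t$. In that case the minimum in (2) is attained at $\rho=t$, and

$$\Theta_t=\sqrt t\,(t/d)^{1/p}.\tag{12}$$

The following examples use signals that are nearly of rank one, a device taken from [4].

**Theorem 3.6.** *Let $1\le r<k$, $t\ge1$, $0<p\le1$ and $\mu>\Theta_t$.*

*(a) There are $A$ with $\alpha_{k+t}>0$ and $X$ of sparsity $k$ and rank $r$ such that $\mu_t=\mu$ and $X$ is not a minimizer of (3).*

*(b) If $p\le2/t$ and $\mu\ge\max\{t,2\sqrt k\}$, one can also arrange $\kappa_{k+t}\le\mu+\sqrt{1+1/t}$.*

*Proof.* (a) Partition $S=\{1,\dots,k\}$ into $d+1$ groups whose sizes differ by at most one. Let $\mathbf w_0,\dots,\mathbf w_d$ be their normalized indicator vectors. Put

$$\mathbf v=(d+1)^{-1/2}\sum_l\mathbf w_l,\qquad W=\operatorname{span}\{\mathbf w_l\}\cap\mathbf v^\perp .$$

Then $\dim W=d$, $(P_W)_{ii}=d\,v_i^2$, and $v_i^2\ge1/(2k)$ for all $i$.

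Let $\rho$ attain the minimum in (2), and let $\mathbf f=(\rho+1)^{-1/2}(1,\dots,1)\in\mathbb R^{\rho+1}$. For $a,b>0$ with $a^2+b^2=1$ and for $0<c\le1$, define

$$A(\mathbf x,\mathbf z)=\big(P_{\mathbf v}^\perp\mathbf x,\ \ cP_{\mathbf f}^\perp\mathbf z,\ \ a\,\mathbf v^*\mathbf x+b\,\mathbf f^*\mathbf z\big)\in\mathbf v^\perp\oplus\mathbf f^\perp\oplus\mathbb R .$$

Thus $m=k+\rho$, $n=m+1$ and $\|A\|=\|A_S\|=1$. The null space is spanned by $(b\mathbf v,-a\mathbf f)$, which has no zero entry. Hence $\alpha_{k+t}>0$.

We have $M\mathbf z=(b/a)(\mathbf f^*\mathbf z)\mathbf v$ and $\|C\mathbf z\|=c\|P_{\mathbf f}^\perp\mathbf z\|$. The maximum of $(\mathbf f^*\mathbf z)^2$ over $t$-sparse unit vectors is $t/(\rho+1)$. Therefore

$$\mu_t=\frac b{ac}\sqrt{\frac t{\rho-t+1}}.$$

Choose any $a,b,c$ with $\mu_t=\mu$. The assumption $\mu>\Theta_t$ then reads

$$\rho^{1/p}\,ac/b<d^{1/p}.\tag{13}$$

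Extend $\mathbf v$ to an orthonormal basis $\mathbf v,\mathbf v_2,\dots,\mathbf v_r$ of $W^\perp\subset\mathbb R^k$. Let $X_\epsilon$ be supported on $S$, with $X_\epsilon^S=[\mathbf v,\epsilon\mathbf v_2,\dots,\epsilon\mathbf v_r]$. Obtain $Z_\epsilon$ by replacing its first column by $(0,(a/b)\mathbf f)$. Then $AZ_\epsilon=AX_\epsilon$.

For all $\epsilon>0$ the noise subspace is the same, namely $W\oplus\mathbf f^\perp\oplus0$, and $B^*B=P_W\oplus c^2P_{\mathbf f}^\perp$. By Lemma 2.2, $\Phi_B$ is continuous and

$$\lim_{\epsilon\to0}\Phi_B(Z_\epsilon)^{1/s}\le\rho^{1/p}ac/b,\qquad\lim_{\epsilon\to0}\Phi_B(X_\epsilon)=\Phi_{P_W}(\mathbf v).$$

To bound the second limit, let $\sum_iv_i^2/\gamma_i=1$. Let $\lambda_l,\mathbf u_l$ be the eigenvalues and orthonormal eigenvectors of $P_W\Gamma P_W$ on $W$. Cauchy–Schwarz gives $1/\lambda_l\le\mathbf u_l^*\Gamma^{-1}\mathbf u_l$, so

$$\sum_{l=1}^d1/\lambda_l\le\operatorname{Tr}(P_W\Gamma^{-1})=d .$$

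By Jensen's inequality, $\sum_l\lambda_l^{p/2}\ge d$. Hence $\Phi_{P_W}(\mathbf v)^{1/s}\ge d^{1/p}$ by (5). By (13), $\Phi_B(Z_\epsilon)<\Phi_B(X_\epsilon)$ for small $\epsilon>0$.

(b) Take $\rho=t$ and put $\theta=t/(t+1)$. Define $y>1$ by $\theta y(y-1)=\mu^2$, so that $y\ge t+1$ because $\mu\ge t$. The choice $a^2=1/y$, $c^2=(t+1)/y$ is admissible and gives $\mu_t=\mu$.

Since $n=k+t+1$ and $\|A\|=1$, it remains to bound the smallest singular value after deleting one column. Let $\mathbf v',\mathbf f'$ be the normalized restrictions of $\mathbf v,\mathbf f$ to the remaining coordinates. The Gram matrix of the remaining columns preserves the plane spanned by $(\mathbf v',0)$ and $(0,\mathbf f')$. On the orthogonal complement its eigenvalues are $1$ or $c^2\ge1/y$. On the plane both eigenvalues are at most $1$, and there are two cases.

If the deleted index is $i\in S$, the determinant on the plane is $v_i^2b^2\ge1/(4k)\ge\mu^{-2}$. So both eigenvalues are at least $\mu^{-2}$.

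If the deleted index is outside $S$, the matrix on the plane is

$$\begin{bmatrix}a^2&ab\sqrt\theta\\ab\sqrt\theta&\theta b^2+a^2\end{bmatrix}.$$

Its inverse has trace $\mu^2+2y$, so both eigenvalues of the inverse are at most $\mu^2+2y-1$.

In all cases,

$$\kappa_{k+t}^2\le\mu^2+2y-1=\mu^2+\sqrt{1+4\mu^2/\theta}\le(\mu+\theta^{-1/2})^2 .\qquad∎$$

Fix $r<k$ and $t=k-r+1$. Let $\kappa^\star(p)$ be the infimum of $\kappa_{2k-r+1}$ over all instances of sparsity $k$ and rank $r$ on which SPL fails. Theorems 3.4 and 3.6 show that for all sufficiently small $p$,

$$1\le\kappa^\star(p)-\sqrt t\left(\frac t{t-1}\right)^{1/p}\le\sqrt{1+\frac1t}<1+\frac1{2t}.\tag{14}$$

## IV. Further Properties of SPL

### A. Noisy Measurements

Let $Y=AX+E$ with $\|E\|_F\le\epsilon$ and $\epsilon>0$. Suppose that $Q$ is replaced by an estimate $\hat Q\in\mathbb R^{m\times(m-r)}$ with orthonormal columns, and put $\eta=\|\hat Q\hat Q^*-QQ^*\|$. With $\hat B=\hat Q^*A$, consider the noisy cost of [1] with the following regularization weight:

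$$\mathcal L(Z)=\|Y-AZ\|_F^2+\epsilon^{2-s}\,\Phi_{\hat B}(Z).$$

**Theorem 4.1.** *Scale $A$ so that $\beta_{k+t}=1$, and assume (2). There are $\eta_0,c_0>0$, depending only on $p,k,r,t$ and $\kappa=\kappa_{k+t}$, with the following property. If $\eta\le\eta_0$ and $\mathcal L(Z)\le\mathcal L(X)$, then*

$$\|Z-X\|_{2,1}\le c_0\big(\epsilon+\eta\|X\|_{2,1}\big).$$

*Proof.* Put $H=Z-X$, $\xi=\|AH\|_F$ and $\phi=\Phi_C(\bar H)^{1/s}$. By (7), $\|C\bar H\|_F\le\xi$ and $\|H^S+M\bar H\|_F\le\kappa\xi$. Then (11) gives

$$\|A_S\|\|H^S\|_F\le2\kappa\xi+(\kappa-1)\phi/K_t .$$

With $\omega=((\kappa-1)/\Theta_t)^s<1$, inequality (9) yields

$$\Phi_B(Z)-\Phi_B(X)\ge(1-\omega)\phi^s-(2\kappa d^{1/p}\xi)^s .$$

The columns of $C$ have norm at least $1/\kappa$, so $\|\bar H\|_{2,1}\le\kappa\phi$ by (6). Also $\|H^S\|_{2,1}\le\sqrt k\,\kappa(\xi+\|\bar H\|_{2,1})$. Hence $\|H\|_{2,1}\le2\sqrt k\,\kappa^2(\xi+\phi)$. For constants $c_1,c_2>0$ with the allowed dependence, we get

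$$\Phi_B(Z)-\Phi_B(X)\ge2c_1\|H\|_{2,1}^s-c_2\xi^s .$$

The matrix $(\hat Q\hat Q^*-QQ^*)A$ has rank at most $2r$ and columns of norm at most $\eta$. By Lemma 2.2, for every $V$,

$$|\Phi_{\hat B}(V)-\Phi_B(V)|\le\big((2r)^{1/p}\eta\|V\|_{2,1}\big)^s .$$

Apply this to $Z$ and $X$, and define $\eta_0$ by $((2r)^{1/p}\eta_0)^s=c_1$. With $c_3=2(2r)^{s/p}$,

$$\Phi_{\hat B}(Z)-\Phi_{\hat B}(X)\ge c_1\|H\|_{2,1}^s-c_2\xi^s-c_3(\eta\|X\|_{2,1})^s .$$

Finally, $\|Y-AZ\|_F^2-\|E\|_F^2\ge\xi^2-2\epsilon\xi$. With $y=\xi/\epsilon$, the assumption $\mathcal L(Z)\le\mathcal L(X)$ gives

$$c_1\|H\|_{2,1}^s\le c_3(\eta\|X\|_{2,1})^s+\epsilon^s(c_2y^s+2y-y^2).$$

The last factor is bounded above for $y\ge0$, which proves the claim. ∎

If $\hat Q$ consists of the last $m-r$ left singular vectors of $Y$, then $\|\hat Q^*AX\|\le2\epsilon$, and so $\eta\le2\epsilon/\sigma_r(AX)$. The error bound is then linear in the noise level.

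### B. Gaussian Measurements

Chartrand and Staneva [16] showed that, for $\ell_p$ minimization, the logarithmic term in the number of measurements carries a factor $p$. For SPL we obtain the same behavior, with the algebraic bound as the leading term. The constant 100 is not optimized.

**Theorem 4.2.** *Let $A$ have independent standard Gaussian entries, with $k<m<n$. Each of the following holds with probability at least $1-n^{-(m-k)}$.*

*(a) For a given $S$, SPL recovers every $X$ with support $S$ and rank $r$ whenever $m>k+(k-r)\,n^{100p}$.*

*(b) SPL recovers every $X$ of sparsity $k$ and rank $r$ whenever $m>2k-r+100\,p\,m\log n$.*

*Proof.* Fix $S$ and $0<\epsilon<1$. Put $\ell=m-k$ and $\tau=\epsilon^{2/\ell}/(64n^4)$. Given $A_S$, the columns $\mathbf c_j$ of $C$ are independent standard Gaussian vectors in $R(A_S)^\perp\cong\mathbb R^\ell$. Consider three events.

1. Every column of $A$ has norm at most $1/\tau$.
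2. Each column of $A_S$ is at distance at least $\tau$ from the span of the others.
3. For all distinct $j_0,\dots,j_\ell\in S^c$, both $|\det[\mathbf c_{j_1},\dots,\mathbf c_{j_\ell}]|$ and $\prod_{l=1}^\ell|\mathbf q_l^*\mathbf c_{j_0}|$ are at least $\tau^\ell$. Here $\mathbf q_1,\dots,\mathbf q_\ell$ is the Gram–Schmidt orthonormalization of $\mathbf c_{j_1},\dots,\mathbf c_{j_\ell}$.

Since $\mathbb E\|\mathbf a_j\|^{2\ell}\le(3n)^\ell$, the first event fails with probability at most $n(3n\tau^2)^\ell$. The distances in the second are $\chi_{\ell+1}$ variables, so it fails with probability at most $n\tau^\ell$. Each quantity in the third is a product of $\ell$ independent chi variables, and $\mathbb E\chi_j^{-1/2}\le\mathbb E\chi_1^{-1/2}<2$. By Markov's inequality it fails with probability at most $2n^{\ell+1}(2\sqrt\tau)^\ell$. The total is at most $(8n^2\sqrt\tau)^\ell=\epsilon$.

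Assume all three events, and let $AH=0$ with $H\ne0$. List the row norms of $\bar H$ as $w_0\ge w_1\ge\cdots$, with indices $j_0,j_1,\dots$. Then $w_0>0$. We have $\mathbf q_l^*C\bar H=0$, and $\mathbf q_l\perp\mathbf c_{j_i}$ for $1\le i<l$. Hence $|\mathbf q_l^*\mathbf c_{j_0}|\,w_0\le nw_l/\tau$, and so

$$\prod_{l=1}^\ell w_l\ge(\tau^2w_0/n)^\ell .$$

In (5) we have $\gamma_{j_l}\ge w_l^2$. Apply the arithmetic-geometric mean inequality to the $p$-th powers of the singular values of the square submatrix of $C\Gamma^{1/2}$ indexed by $j_1,\dots,j_\ell$. This gives

$$\Phi_C(\bar H)^{1/s}\ge\ell^{1/p}\tau^3w_0/n .$$

The row norms of $A_S^\dagger$ are the reciprocals of the distances in the second event. So $\|A_S\|$ and $\|A_S^\dagger\|$ are at most $\sqrt n/\tau$, and $\|A_S\|\|H^S\|_F\le n^2w_0/\tau^3$. By (9), recovery holds if $(\ell/d)^{1/p}>n^3/\tau^6$. Since $n\ge3$, we have $n^3/\tau^6\le(n\epsilon^{-1/\ell})^{50}$.

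For (a), take $\epsilon=n^{-\ell}$. For (b), take $\epsilon=n^{-m}$ and a union bound over at most $n^k$ supports. It then suffices that $\ell\log(\ell/d)>100\,pm\log n$. This holds because $\ell\log(\ell/d)\ge\ell-d=m-2k+r$. ∎

### C. Recovery Below the Algebraic Bound

When (1) fails, no method recovers all signals. SPL still recovers each identifiable signal, for a value of $p$ that depends on that signal, as in [8] for $\ell_{2,p}$.

**Theorem 4.3.** *Suppose that $\alpha_{k+1}>0$ and that $X$ is the only solution of $AZ=AX$ with at most $k$ nonzero rows. Then SPL recovers $X$ for all sufficiently small $p>0$.*

*Proof.* Let $\tau>0$ be small, depending only on $A$ and $X$. For a solution $Z\ne X$, put $I=\{i:\|\mathbf z^i\|\ge\tau\}$. Then $\|P_{A_I}^\perp AX\|_F\le n\tau\|A\|$. There are finitely many sets $I$, so for small $\tau$ this forces $R(AX)\subset R(A_I)$.

Suppose $I\ne S$. Uniqueness gives $|I|\ge k+1$, so $\operatorname{rank}B_I\ge d+1$. Let $\sigma$ be the least nonzero singular value among all column submatrices of $B$. By (5),

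$$\Phi_B(Z)^{1/s}\ge(d+1)^{1/p}\tau\sigma .$$

For small $p$, uniformly in $Z$, this exceeds $d^{1/p}\|A_S\|\|X\|_F\ge\Phi_B(X)^{1/s}$.

Suppose $I=S$. Then $h=\|\bar Z\|_{2,1}$ lies in $(0,n\tau]$. By (7), $\|\mathbf z^i\|\ge(1-c_1h)\|\mathbf x^i\|$ on $S$, where $c_1=\|M\|/\min_{i\in S}\|\mathbf x^i\|$. Also $\Phi_B(X)\le c_2=d\max\{1,\|A_S\|\|X\|_F\}$ for all $p$. Since $s\le2/3$, inequalities (8) and (6) give

$$\Phi_B(Z)-\Phi_B(X)\ge(\alpha_{k+1}h)^{2/3}-c_1c_2h>0$$

once $\tau$ is small, independently of $p$. ∎

## V. Numerical Illustration

The table evaluates (2) and Theorem 3.6(b) for $k=10$ and $r=7$, a case simulated in [1]. Here $t=4$ and $2k-r+1=14$. The entries come from the formulas and involve no simulation.

| $p$ | $1$ | $1/2$ | $1/5$ | $1/10$ |
|---|---|---|---|---|
| Recovery is guaranteed if $\kappa_{14}$ is at most | 3.30 | 4.55 | 9.42 | 36.51 |
| Some instance fails with $\kappa_{14}$ at most | not covered | not covered | 9.55 | 36.64 |

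## VI. Conclusion

We extended the rank criterion of Ye, Kim and Bresler to a recovery theorem for their Schatten-$p$ penalty at every $p\in(0,1]$. SPL attains the algebraic bound at an explicit positive $p$, uniformly over signals, and it is stable under the same condition. The threshold $\Theta_t$ is optimal in terms of $\mu_t$ for all parameters, and nearly exact in terms of $\kappa_{2k-r+1}$ for small $p$. We have not determined the exact threshold in terms of $\kappa_{k+t}$ for larger $p$, nor when alternating minimization reaches the global minimizer.
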